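# Lion Can Miss Every KKT Point, and Lyapunov Does Not Notice

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Liang and Liu found a Lyapunov function for the Lion-$\phi$ family of optimizers and used it to interpret Lion as a method for bound-constrained optimization. The quantity their analysis drives to zero depends on the momentum. They deduce stationarity only for differentiable $\phi$, which excludes Lion itself. Later guarantees on the KKT gap need the learning rate $\eta$ to be small compared with $1-\beta_2$.

This work determines how much stationarity the Lyapunov function can deliver. In continuous time, all accumulation points are stationary for all losses if and only if the graph of $\partial\phi$ contains no rectangle. Lion and Muon fail this test. We construct smooth losses on which Lion, in continuous and in discrete time, converges to a cycle whose distance from every KKT point is the full diameter of the feasible cube. We then find the exact worst-case order of the average KKT gap of Lion-$\ell_p$ for $1\le p\le2$. Its error floor is $\Theta\big(\eta/(1-\beta_2)^{p/(2p-1)}\big)$. The known bound $O(\eta/(1-\beta_2))$ is therefore sharp for Lion and Muon, and is improved by a power of $1-\beta_2$ for every $p\in(1,2]$.

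## 1 Introduction

Lion [5] combines momentum, a sign update and decoupled weight decay. Chen, Liu, Liang and Liu [6] explained this combination by placing it in a family with a common Lyapunov function, and the explanation has since been carried over to Muon [7]. A Lyapunov function shows that energy is dissipated. We ask whether, and how fast, this makes the iterates stationary.

**The Lion-$\phi$ Family.** Let $\phi:\mathbb R^d\to\mathbb R$ be convex. We rescale $x$ so that the weight decay coefficient is $1$, and write $\eta$ for the product of the original learning rate and weight decay. Put
$$\theta=1-\beta_1,\qquad \kappa=1-\beta_2,\qquad \tau=\eta/\kappa .$$
With $g_t=\nabla f(x_t)$, the algorithm is
$$u_t=\beta_1m_t-\theta g_t,\qquad m_{t+1}=\beta_2m_t-\kappa g_t,\qquad x_{t+1}=x_t+\eta(v_t-x_t),\quad v_t\in\partial\phi(u_t). \tag{1}$$
Sending $\eta\to0$ with $\tau$ and $\beta_1$ fixed gives
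$$u=\beta_1m-\theta\nabla f(x),\qquad \tau\dot m=-\nabla f(x)-m,\qquad \dot x\in\partial\phi(u)-x. \tag{2}$$
This is the ODE of [6] with $\alpha=\gamma=1/\tau$ and $\varepsilon=\theta\tau$. The intended objective is $f+\phi^*$, so we call $x$ *stationary* if $-\nabla f(x)\in\partial\phi^*(x)$.

Lion-$\ell_p$ is the case $\phi=\|\cdot\|_p$, and Lion is $p=1$. Let $1/p+1/q=1$. The stationary points are then the KKT points of $f$ on the unit $\ell_q$ ball. They are the feasible zeros of the *KKT gap*, or Frank–Wolfe gap,
$$G(x)=\|\nabla f(x)\|_p+\langle\nabla f(x),x\rangle=\max_{\|v\|_q\le1}\langle\nabla f(x),x-v\rangle .$$

**What Does Lyapunov See?** The main term in the dissipation of [6] is $\|u_t\|_p-\langle u_t,x_t\rangle$, which is the gap with $-g_t$ replaced by $u_t$. Its average over $T$ steps is $O(\Delta)$, where
$$\Delta=\max\Big\{\frac1{\eta T},\ \eta\Big\}.$$
The best bounds we know for $G$ itself have the form $O(\Delta+\tau)$; see Section 3.1. The extra term does not vanish in the limit (2). One might hope that a better use of the Lyapunov function would remove it.

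**Why Can Lion Stall?** Suppose a coordinate sits at the boundary of the cube. It stays there as long as its *averaged* gradient pushes outward. Meanwhile another coordinate can move at full speed under a tiny gradient, because the sign ignores magnitude. That motion dissipates almost no energy, yet it can make the *true* gradient of the first coordinate change sign. With several boundary coordinates out of phase, some KKT condition is violated at every moment.

**How Much Does Curvature Help?** On a curved ball, moving along the boundary costs energy. We compute the resulting trade-off up to constants. Table 1 summarizes the results.

| $\phi$ | Accumulation points of (2) always stationary? | Worst average gap | Error floor |
|---|---|---|---|
| $\ell_1$ (Lion), nuclear (Muon) | no | $\tau$ | $\eta/\kappa$ |
| $\ell_p$, $1<p<2$ | yes | $\tau^{q/(q+1)}\Delta^{1/(q+1)}$ | $\eta/\kappa^{p/(2p-1)}$ |
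| $\ell_2$ | yes | $\tau^{2/3}\Delta^{1/3}$ | $\eta/\kappa^{2/3}$ |

*Table 1. The last two columns are matching upper and lower bounds for $\Delta\le\tau$.*

**Outline.** Section 2 collects the tools. Section 3 treats continuous time and discusses earlier work. Section 4 treats discrete time. Complete proofs are in Appendix B.

## 2 Preliminaries on Norms and Interpolation

We write $|\cdot|$ for the Euclidean norm. A loss is *$p$-admissible* if, on the unit $\ell_q$ ball,
$$\|\nabla f(x)\|_p\le1,\qquad \|\nabla f(x)-\nabla f(x')\|_p\le\|x-x'\|_q .$$
Multiplying $f$ and $m_0$ by a positive constant does not change the iterates $x_t$ of Lion-$\ell_p$, so this is only a normalization.

With $\sigma=\kappa/\theta$, the first two equations of (1) are equivalent to
$$m_{t+1}=(1-\sigma)m_t+\sigma u_t,\qquad g_t=-m_t-(m_{t+1}-m_t)/\kappa. \tag{3}$$
Likewise, (2) gives $\theta\tau\dot m=u-m$. We can therefore prescribe $u$ and solve for gradients that produce it.

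We use three classical facts.

**Fact 2.1 (uniform convexity; see [2]).** Let $1<p\le2$. If $\|x\|_q,\|v\|_q\le1$, then $\|\frac{x+v}2\|_q^q+\|\frac{x-v}2\|_q^q\le1$. Moreover, $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$.

**Fact 2.2 (Whitney [17], Glaeser [9]).** Suppose finitely many triples $(x_t,f_t,g_t)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ satisfy, for all $t,t'$,
$$|g_{t'}-g_t|\le L|x_{t'}-x_t|,\qquad |f_{t'}-f_t-\langle g_t,x_{t'}-x_t\rangle|\le L|x_{t'}-x_t|^2. \tag{4}$$
Then some $f:\mathbb R^d\to\mathbb R$ with $C_dL$-Lipschitz gradient has $f(x_t)=f_t$ and $\nabla f(x_t)=g_t$.

**Fact 2.3 (Assouad [1]).** There are absolute constants $d_1$ and $c>0$, and a map $W_0:\mathbb R/\mathbb Z\to\mathbb R^{d_1}$, such that
$$c\,\mathrm{dist}(a,b)^{1/2}\le|W_0(a)-W_0(b)|\le\mathrm{dist}(a,b)^{1/2}.$$

## 3 Main Result: Continuous Time

A solution of (2) is a locally absolutely continuous pair $(x,m)$ on $[0,\infty)$ that satisfies (2) almost everywhere. We say that $\partial\phi$ *contains a rectangle* if $\partial\phi(u)\cap\partial\phi(u')$ has more than one point for some $u\ne u'$. Its graph then contains a product of two segments.

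**Theorem 3.1.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex, and assume $\operatorname{dom}\phi^*$ has nonempty interior. Fix $\tau>0$ and $\beta_1\in(0,1)$. The following are equivalent.*

1. **[Stationarity]** *For every $C^1$ loss and every bounded solution of (2), all accumulation points of $x_t$ are stationary.*
2. **[Quadratics]** *The same holds for every quadratic loss.*
3. **[Geometry]** *$\partial\phi$ contains no rectangle.*

*Proof Sketch.* On a limiting trajectory, zero dissipation gives $x_t\in\partial\phi(u_t)$. Weight decay makes $x_t$ an average over its past, and this strengthens the conclusion to $x_{t'}\in\partial\phi(u_t)$ for all $t'\le t$. In the absence of rectangles, any motion of $x$ therefore freezes $u$ from then on, which forces $u=-\nabla f(x)$. Given a rectangle, $x$ can oscillate along one side while $u$ oscillates along the other and $-\nabla f(x)$ overshoots its end. See Appendix B.1. ∎

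A norm satisfies condition 3 exactly when its dual ball is strictly convex (Appendix A).

The counterexample in Theorem 3.1 uses the freedom to choose subgradients at ties. For Lion, the failure also occurs when ties are isolated, and there no accumulation point is even close to stationary.

**Theorem 3.2.** *Let $\beta_1\in[\frac12,1)$ and $0<\tau\le\frac1{10}$. There are a $1$-admissible $C^3$ loss on $\mathbb R^6$ and a solution of (2) with $\phi=\|\cdot\|_1$, started inside the cube with $m_0=0$, such that:*

1. *no coordinate of $u_t$ vanishes, except at isolated times;*
2. *$\|u_t\|_1-\langle u_t,x_t\rangle=O(e^{-t})$;*
3. *every accumulation point of $x_t$ is at $\ell_\infty$ distance $2$ from every KKT point, and has $G\ge c\tau$ for an absolute constant $c>0$.*

The proof is in Appendix B.2.

### 3.1 Connection with Existing Results

**Lyapunov Analysis.** Theorem 3.1 of [6] proves stationarity when $\phi$ is differentiable and $\nabla\phi^*$ is strictly monotone. Our examples do not contradict it. Theorem 3.1 above replaces its hypothesis by a necessary and sufficient one. The energies in our positive results are variants of the Lyapunov function of [6].

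**Rates for the KKT Gap.** Dong, Li and Lin [8], Pethick et al. [15], and Sfyraki and Wang [16] bound the gap for Lion and related methods by treating momentum as a delayed gradient. In our notation, the noise-free part of these bounds is $O(\Delta+\tau)$. Chen, Li and Liu [7] prove that Muon converges to the KKT set with fixed momentum and vanishing learning rate. All these convergence results have $\tau\to0$. We show that the term $\tau$ is unavoidable for Lion and Muon, and we improve it for $p>1$.

**Non-Convergence.** Parshakova et al. [14] show that Muon can fail on nonsmooth convex losses. Gonon, Muşat and Boumal [10] exhibit a floor of order $\eta$ on quadratics. Fixed-step cycles of heavy-ball Frank–Wolfe are studied in [4]. Our losses are smooth, and the failure persists in continuous time. Frank–Wolfe iterates can also fail to converge on convex problems [3], but there all accumulation points are optimal.

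**Techniques.** Uniform convexity of the feasible set is used to speed up Frank–Wolfe in [13], and [12] gives lower bounds for convex losses without momentum. Choosing a cycle first and interpolating a loss afterwards follows Goujaud, Taylor and Dieuleveut [11]. Letting a function vary along a fractal curve where its gradient is negligible is Whitney's idea [18].

## 4 Discrete-Time Analysis

Throughout this section we assume
$$\tfrac12\le\beta_1\le\beta_2<1,\qquad \beta_2\ge0.9,\qquad 0<\tau\le\tfrac1{10}. \tag{5}$$
This covers the Lion defaults $(\beta_1,\beta_2)=(0.9,0.99)$ whenever $\eta\le10^{-3}$. It also covers plain momentum, $\beta_1=\beta_2$.

In discrete time the bad cycle is stable.

**Theorem 4.1.** *Under (5), there is a $1$-admissible real-analytic loss on $\mathbb R^7$ on which Lion, started inside the cube with $m_0=0$, has the following properties.*

1. **[No Ties]** *All coordinates of $u_t$ are bounded away from zero, uniformly in $t$.*
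2. **[Cycle]** *$(x_t,m_t)$ converges to a periodic orbit. Every point of the orbit is at $\ell_\infty$ distance $2$ from every KKT point, and has $G\ge c\tau$ for an absolute constant $c>0$.*
3. **[Stability]** *$x_t$ converges to the same cycle if $(x_0,m_0)$ and all gradient evaluations are perturbed by uniformly small enough errors.*

We now turn to rates. Let $\mathcal G_p$ be the supremum of $\frac1T\sum_{t<T}G(x_t)$ over all dimensions, all $p$-admissible losses, and all runs of Lion-$\ell_p$ with $\|x_0\|_q\le1$ and $\|m_0\|_p\le1$.

**Theorem 4.2.** *Let $1\le p\le2$. Assume (5) and $T\ge1/(\eta\tau)$, so that $\Delta\le\tau$. There are constants $c_p,C_p>0$, depending only on $p$, such that*
$$c_p\,\tau\Big(\frac\Delta\tau\Big)^{\frac{p-1}{2p-1}}\ \le\ \mathcal G_p\ \le\ C_p\,\tau\Big(\frac\Delta\tau\Big)^{\frac{p-1}{2p-1}} .$$
*The lower bound holds in a dimension bounded by an absolute constant, along a run on which $\phi$ is differentiable at every $u_t$.*

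The exponent equals $1/(q+1)$. Two regimes are of particular interest.

- For fixed $\tau$ and $T\le\eta^{-2}$, the dissipation bound of [6] decays as $(\eta T)^{-1}$. The true gap decays as $(\eta T)^{-1/(q+1)}$, which is $(\eta T)^{-1/3}$ for $p=2$ and is no decay at all for Lion.
- For $T\ge\eta^{-2}$, the gap has order $\eta/(1-\beta_2)^{p/(2p-1)}$. No choice of $\beta_1$ allowed by (5) changes this order.

*Proof Sketch.* Suppose $x$ moves at speed $s$ along the boundary. During one memory time $\tau$, the gradient can change by $r=\tau s$ without the momentum following it. Moving at speed $s$ against a momentum of size $r$ dissipates at least a constant times $rs^q$. Setting $rs^q=\Delta$ gives the rate.

The upper bound must also handle times when the momentum is nearly zero and fast motion costs nothing. We control these with two further potentials (Appendix B.3). The lower bound must sustain the oscillation for a long time in a fixed dimension while the loss keeps decreasing. We separate its successive turns using a fractal counter (Appendix B.4). ∎

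**Muon and Schatten Norms.** Fact 2.1 also holds for Schatten norms [2], so the upper bound does too. For the lower bound, take $F(X)=f(\operatorname{diag}X)$ and start from diagonal matrices. The run stays diagonal, and the gap of $F$ at $X$ is $G(\operatorname{diag}X)$. Admissibility is preserved because $\|\operatorname{diag}X\|_q$ is at most the Schatten $q$-norm of $X$. Hence Theorem 4.2 holds for Schatten $p$-norms, and parts 1 and 2 of Theorem 4.1 carry over to Muon with exact polar factors.

## 5 Discussion

Lion-$\phi$ dissipates energy for every convex $\phi$, but whether dissipation implies stationarity depends on the geometry of $\phi$. On a strictly convex ball it does, at a rate that we have determined for $\ell_q$ balls with $q\ge2$. On the cube and the spectral ball, a worst-case guarantee needs $\eta\ll1-\beta_2$.

These are worst-case results for constant hyperparameters. Our losses are nonconvex and depend on the hyperparameters, as does the stability margin in Theorem 4.1. We do not claim that such cycles are common in training. For $p>1$, the lower bound concerns the average gap and uses a chosen $m_0$. The order of the best iterate remains open there, as does the range $p>2$.

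## References

1. P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.
2. K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115, 1994.
3. J. Bolte, C. Combettes, E. Pauwels. The iterates of the Frank–Wolfe algorithm may not converge. *Math. Oper. Res.*, 2024.
4. Heavy-ball Frank-Wolfe can converge or cycle on the same problem depending on the split. arXiv:2612.18620.
5. X. Chen et al. Symbolic discovery of optimization algorithms. *NeurIPS*, 2023.
6. L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization, as Lyapunov predicts. *ICLR*, 2024.
7. L. Chen, J. Li, Q. Liu. Muon optimizes under spectral norm constraints. arXiv:2506.15054.
8. Y. Dong, H. Li, Z. Lin. Convergence rate analysis of LION. arXiv:2411.07724.
9. G. Glaeser. Étude de quelques algèbres tayloriennes. *J. Analyse Math.* 6, 1958.
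10. A. Gonon, A.-A. Muşat, N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948.
11. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
12. J. Halbey, C. Roux, S. Pokutta. Curvature-dependent lower bounds for Frank-Wolfe. arXiv:2605.10595.
13. T. Kerdreux, A. d'Aspremont, S. Pokutta. Projection-free optimization on uniformly convex sets. *AISTATS*, 2021.
14. T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos, R. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980.
15. T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.
16. M.-E. Sfyraki, J.-K. Wang. Lions and Muons: Optimization via stochastic Frank-Wolfe under heavy-tailed noise. *ICML*, 2026.
17. H. Whitney. Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.* 36, 1934.
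18. H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

## Appendix A: Examples of $\phi$

**Norms.** A norm satisfies $\partial\phi(u)=\partial\phi(2u)$, and in any rectangle one of $u,u'$ is nonzero. So a norm has a rectangle exactly when it is nondifferentiable at some $u\neq0$, that is, when its dual ball is not strictly convex. This includes the $\ell_1$ and sorting norms of [6] for $d\ge2$, group norms with at least two groups, and the nuclear norm on matrices with at least two rows and columns.

**Truncated $\ell_1$ Norm.** Let $\phi(u)=\sum_i\max(|u_i|-e,0)$ with $e>0$ and $d\ge2$. The points $(2e,e,0,\dots)$ and $(3e,e,0,\dots)$ have the same subdifferential, which is a segment. So stationarity fails.

**Differentiable or Strictly Convex $\phi$.** In the first case all subdifferentials are singletons. In the second they are pairwise disjoint. So stationarity holds for the Huber loss, and also for the nonsmooth function $\|u\|_1+\|u\|_2^2$.

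## Appendix B: Proofs

Auxiliary symbols are local to each subsection.

### B.1 The Rectangle Condition: Theorem 3.1

The implication (1 ⇒ 2) is immediate.

**Proof of (3 ⇒ 1).** Let $v=x+\dot x\in\partial\phi(u)$. Since $u$ is bounded and $\phi$ is finite, both $v$ and $\phi^*(v)=\langle u,v\rangle-\phi(u)$ are bounded. Define $c$ by $\dot c=\phi^*(v)-c$ and $c_0=0$. Then $x,m,c$ are bounded and Lipschitz, and $u$ is uniformly continuous. Put
$$\ell_t(z)=\phi(z)+c_t-\langle z,x_t\rangle,\qquad J_t(z)=\phi(z)+\phi^*(v_t)-\langle z,v_t\rangle\ge0 .$$
We have $\partial_t\ell_t(z)=\dot c-\langle z,\dot x\rangle=J_t(z)-\ell_t(z)$. Therefore
$$\ell_t(z)\ge e^{-(t-t')}\ell_{t'}(z)\qquad(t'\le t). \tag{6}$$

Write $\delta=\ell_t(u_t)$, $E=\ell_t(m_t)$ and $B=J_t(m_t)$, and note that $J_t(u_t)=0$. Use $-\nabla f=(u-\beta_1m)/\theta$, then $\theta\tau\dot m=u-m$ and the convexity of $\ell_t$. Almost everywhere,
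$$\frac{d}{dt}\big(f(x)+c\big)=\frac{-\delta+\beta_1(E-B)}\theta,\qquad \dot E\le B-E+\frac{\delta-E}{\theta\tau}.$$
Take $k=\beta_1\tau/(1+\theta\tau)$, so that $k<\tau$ and $k\le\beta_1/\theta$. The terms in $E$ cancel, and
$$\frac d{dt}\big(f(x)+c+kE\big)\le-\frac{1-k/\tau}{\theta}\,\delta .$$
Thus $\int_0^t\delta$ is bounded above. By (6), $\delta\ge-Ce^{-t}$, so $\delta$ is integrable. It is also uniformly continuous, and hence tends to $0$.

Let $x_{t_n}\to x^*$ with $t_n\to\infty$. By Arzelà–Ascoli, a subsequence of the shifts of $(x,m,c)$ by $t_n$ converges locally uniformly on $\mathbb R$. We keep the same letters for the limit. It is bounded, has $x_0=x^*$, and satisfies (6) and the first two equations of (2). Moreover $\ell_t\ge0$ and $\ell_t(u_t)=0$ for all $t$. By (6), $\ell_{t'}(u_t)=0$ for $t'\le t$. So $u_t$ minimizes $\ell_{t'}$, which means
$$x_{t'}\in\partial\phi(u_t)\qquad(t'\le t). \tag{7}$$

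It remains to show $m_0=u_0$. Indeed, this gives $u_0=-\nabla f(x^*)$, and (7) then says that $x^*$ is stationary.

If $x$ is constant on $(-\infty,t]$, boundedness of $m$ forces $m_t=-\nabla f(x_t)=u_t$. Let $t_0$ be the supremum of such $t$, with $t_0=-\infty$ if there is none. We are done if $t_0\ge0$, so suppose $t_0<0$.

For each $t>t_0$, the path $x$ takes two distinct values on $(-\infty,t]$. By (7) and condition 3, $u$ is constant on $[t,\infty)$. Hence $\theta\tau\dot m=u_0-m$ on $(t_0,\infty)$. If $t_0$ is finite, then $m_{t_0}=u_{t_0}=u_0$, and so $m_0=u_0$. If $t_0=-\infty$, boundedness of $m$ gives the same conclusion.

**Proof of (2 ⇒ 3).** Suppose there is a rectangle. Then for some $\bar x$ and $a\ne0$, the closed convex set
$$Z=\partial\phi^*(\bar x+a)\cap\partial\phi^*(\bar x-a)$$
has more than one point. The function $\phi^*$ is affine on $[\bar x-a,\bar x+a]$. An affine minorant that touches it in the interior of this segment touches it on the whole segment. Hence $\partial\phi^*(\bar x+\xi a)=Z$ for $|\xi|<1$, and $\langle a,\cdot\rangle$ is constant on $Z$.

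The set $Z$ contains no line, since otherwise $\operatorname{dom}\phi^*$ would lie in a hyperplane. So there are $\bar u$ and $b\ne0$ with $\bar u\pm b\in Z$ and $\bar u+\xi b\notin Z$ for all $\xi>1$. Note that $\langle a,b\rangle=0$. Set
$$K=\frac{|1+i\tau|}{|1+i\theta\tau|}>1,\qquad f(x)=-\langle\bar u,x\rangle-\frac{2K}{|a|^2}\langle a,x-\bar x\rangle\langle b,x-\bar x\rangle,$$
$$x_t=\bar x+\tfrac12a\cos t,\qquad m_t=\bar u+Kb\operatorname{Re}\frac{e^{it}}{1+i\tau}.$$
Then $-\nabla f(x_t)=\bar u+Kb\cos t=m_t+\tau\dot m_t$. Also $u_t=m_t+\theta\tau\dot m_t$ lies in $[\bar u-b,\bar u+b]\subset Z$, and $x_t+\dot x_t$ lies in $[\bar x-a,\bar x+a]\subset\partial\phi(u_t)$. So $(x,m)$ is a periodic solution of (2). But $-\nabla f(x_0)=\bar u+Kb\notin Z$, so $x_0$ is not stationary. ∎

### B.2 Cycles of Lion: Theorems 4.1 and 3.2

**The Base Loss.** We use coordinates $x^0,\dots,x^4,y$. For a parameter $Y\in(0,1)$, write
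$$w^j=1-x^j,\qquad S=\sum_{j=1}^4w^j,\qquad c_j(y)=\cos(\pi y/Y+j\pi/2),$$
$$f_0=w^0(1+6S)-\tfrac12S^2+\tfrac23YS+Y^2\sum_{j=1}^4\sin(w^j/Y)\,c_j(y).$$
On the cube, the first and second derivatives of $f_0$ are bounded by an absolute constant. Also $\partial f_0/\partial w^0\ge1$, and for $1\le j\le4$,
$$\frac{\partial f_0}{\partial w^j}=6w^0-S+Y\big(\tfrac23+c_j(y)\big)+e_j,\qquad |e_j|\le w^j. \tag{8}$$

At a KKT point, $\partial f_0/\partial w^0>0$ forces $w^0=0$. For every $y$, some $j$ has $c_j(y)\le-1/\sqrt2$. When $w^0=0$, (8) gives $\partial f_0/\partial w^j\le-Y/25$ for this $j$. Consequently:

> **(K)** Every KKT point has $x^j=-1$ for some $1\le j\le4$. Every point of the face $x^0=\dots=x^4=1$ has $G\ge2Y/25$.

Property (K) survives the addition of any term that does not involve $x^1,\dots,x^4$ and keeps $\partial f/\partial w^0>0$.

On the diagonal $w^0=\dots=w^4=w\ge0$ we have
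$$\frac{\partial f_0}{\partial y}=0,\qquad -\frac{\partial f_0}{\partial x^j}\ge w+Y\big(\tfrac23+c_j(y)\big)\quad(1\le j\le4). \tag{9}$$

**Proof of Theorem 4.1.**

*The sweep.* Let $n=\lfloor1/(5\kappa)\rfloor\ge2$, $h=-n\log(1-\eta)$ and $Y=\tanh(h/2)$. By (5),
$$\tau/10\le h\le0.021,\qquad \tau/21\le Y\le0.011 .$$
Let $\varsigma_t=1$ when $t\bmod 2n\in[0,n)$, and $\varsigma_t=-1$ otherwise. The periodic solution of $\bar y_{t+1}=(1-\eta)\bar y_t+\eta\varsigma_t$ is
$$\bar y_t=1-(1+Y)e^{-ht/n}\quad(0\le t\le n),\qquad \bar y_{t+n}=-\bar y_t .$$
It sweeps between $-Y$ and $Y$.

On each sweep, the phase $\pi\bar y_t/Y$ differs from its linear interpolant $\varphi_t$ by at most $\pi(1+Y)h^2/(8Y)\le h$. The numbers $e^{i\varphi_t}$ sum to zero over a sweep. So their sum over part of a sweep has modulus at most $n/2$, and their sum over any interval has modulus at most $n$. Summation by parts gives
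$$\Big|\kappa\sum_{k=0}^{t-1}\beta_2^{\,t-1-k}c_j(\bar y_k)\Big|\le\kappa n+h\le0.221. \tag{10}$$

*Steering.* Add a seventh coordinate $y'$. The $2n$ points $P_t=(\bar y_t,\bar y_{t-1})$ are distinct, because $P_t$ determines both the direction of the sweep and the position in it.

Let $U_t=(\varsigma_t,\varsigma_{t-1})$, and let $(\bar m_t,\bar g_t)$ be the periodic solution of (3) with input $U_t$. Then $\|\bar m_t\|_\infty\le1$. By Hermite interpolation there is a polynomial $\psi$ with $\nabla\psi(P_t)=\bar g_t$. Put
$$f=f_0+\iota\,\psi(y,y'),$$
with $\iota>0$ so small that the first and second derivatives of $\iota\psi$ are at most $1$ on the cube. Start at $x_0=(0,0,0,0,0,P_0)$ and $m_0=0$.

*The signs.* We prove by induction that $\operatorname{sign}(u_t)=(1,1,1,1,1,U_t)$. If this holds before time $t$, then for $k\le t$ the iterate $x_k$ lies on the diagonal with $w_k=(1-\eta)^k$, and its last two coordinates are $P_k$. We have
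$$u_t=-\theta g_t-\beta_1\kappa\sum_{k<t}\beta_2^{\,t-1-k}g_k,$$
and the weights sum to $1-\beta_1\beta_2^t\ge\theta$.

- The coordinate $u_t^0$ is at least $\theta$.
- By (9), the last two coordinates of $u_t$ equal $\iota(U_t-\beta_1\beta_2^t\bar m_0)$. They have signs $U_t$ and modulus at least $\iota\theta$.
- Let $1\le j\le4$. If $w_t\ge Y$, then (9) gives $-g_k^j\ge2Y/3$ for all $k\le t$, so $u_t^j\ge2\theta Y/3$. If $w_t<Y$, then $\beta_2^t\le w_t\le0.011$. Now (9), (10) and $\theta\le\frac12$ give
$$u_t^j\ge Y\big(\tfrac23\cdot0.989-\theta-0.221\beta_1\big)\ge Y/25 .$$

This completes the induction and proves part 1.

The iterates converge to the cycle $(1,1,1,1,1,P_t)$, and so $m_t$ converges to a periodic sequence. The sign margins pass to the limit, so the limit is an orbit of Lion. Part 2 follows from (K), after dividing $f$ by an absolute constant to make it admissible.

For part 3, consider perturbations of size at most $\epsilon$. As long as the signs agree with those of the unperturbed run, the iterates differ by at most $(1-\eta)^t\epsilon$, and the vectors $u_t$ differ by at most $C\epsilon$. When $C\epsilon$ is below the margin in part 1, induction shows that the signs agree forever. ∎

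**Proof of Theorem 3.2.** Take $h=\tau/5$ and $Y=\tanh(h/2)$. Let $\bar y$ be the periodic solution of $\dot y=\operatorname{sign}\sin(\pi t/h)-y$, so that $\bar y_0=-Y$. The argument for (10), with integrals in place of sums, gives
$$\Big|\frac1\tau\int_0^te^{-(t-k)/\tau}c_j(\bar y_k)\,dk\Big|\le\frac h\tau+h\le0.221 .$$

Let $U_t=e^{-4t}\sin(\pi t/h)$. Solve $\theta\tau\dot{\bar m}=U-\bar m$ with $\bar m_0=0$, and put $\bar g=-\bar m-\tau\dot{\bar m}$. Then $\bar g$ is a linear combination of $e^{(-4\pm i\pi/h)t}$ and $e^{-t/(\theta\tau)}$, where $1/(\theta\tau)\ge20$. Hence $\psi(w)=\bar g(-\log w)$, extended by $0$ for $w\le0$, is $C^3$. Put
$$f=f_0+\iota\,y\,\psi(w^0),$$
with $\iota>0$ so small that the first and second derivatives of the added term are at most $\frac12$ on the cube.

Consider the path $w^0=\dots=w^4=e^{-t}$, $y=\bar y_t$. Define $m$ and $u$ along it by the first two equations of (2), with $m_0=0$. By (9), the $y$-coordinate of $u_t$ is $\iota U_t$. Clearly $u_t^0>0$. For $1\le j\le4$, the two cases in the previous proof apply with $e^{-t/\tau}$ in place of $\beta_2^t$, and give $u_t^j>0$.

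So the path solves (2), and ties occur only at multiples of $h$. Finally,
$$\|u_t\|_1-\langle u_t,x_t\rangle\le e^{-t}\sum_{j=0}^4u_t^j+2\iota|U_t|=O(e^{-t}).$$
Part 3 follows from (K) after normalizing $f$. ∎

### B.3 Discrete Time: The Upper Bound in Theorem 4.2

In this subsection and the next, $c$ and $C$ denote positive constants depending only on $p$. For $p>1$ we set
$$s=(\Delta/\tau)^{1/(q+1)}\le1,\qquad r=\tau s,\qquad\text{so that}\qquad \Delta=rs^q .$$
The claimed order of $\mathcal G_p$ is then $r$.

Write $\operatorname{avg}$ for the mean over $0\le t<T$, and $\|\cdot\|$ for $\|\cdot\|_p$. By convexity, $\|x_t\|_q\le1$ and $\|m_t\|\le1$. Put $z_t=m_t+g_t$ and $e_t=\|v_t-x_t\|_q\le2$, and define the nonnegative quantities
$$E_t=\|m_t\|-\langle m_t,x_t\rangle,\qquad B_t=\|m_t\|-\langle m_t,v_t\rangle,\qquad \delta_t=\|u_t\|-\langle u_t,x_t\rangle .$$

**Step 1: Energy.** We have $\langle u_t,v_t-x_t\rangle=\delta_t$ and $\langle m_t,v_t-x_t\rangle=E_t-B_t$. Smoothness and (3) give
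$$f(x_{t+1})-f(x_t)\le-\frac\eta\theta\big(\delta_t-\beta_1(E_t-B_t)\big)+2\eta^2,$$
$$E_{t+1}\le(1-\sigma)E_t+\sigma\delta_t+\eta B_t .$$
Since $\tau\sigma=\eta/\theta$, the increment of $f(x_t)+\tau E_t$ is at most
$$-\eta E_t-\eta(\beta_1/\theta-\tau)B_t+2\eta^2 .$$
Here $\beta_1/\theta-\tau\ge0.9$. The loss varies by at most $2$ on the ball, and $E_0\le2$. Summing gives
$$\operatorname{avg}(E_t+B_t)\le5\Delta. \tag{11}$$

**Step 2: Tracking Error.** From (1),
$$m_{t+1}=m_t-\kappa z_t,\qquad z_{t+1}=\beta_2z_t+(g_{t+1}-g_t),\qquad \|g_{t+1}-g_t\|\le\eta e_t. \tag{12}$$
Thus $\|z_t\|\le2\beta_2^t+2\tau$. Since $1/(\kappa T)\le\tau\Delta$, we get $\operatorname{avg}\|z_t\|\le3\tau$. Also
$$G(x_t)\le E_t+2\|z_t\| .$$
This proves the upper bound for $p=1$. For $p>1$ we have $\Delta\le r$, so it suffices to show $\operatorname{avg}\|z_t\|\le Cr$.

**Step 3: Large Momentum Forces Slow Motion.** By Fact 2.1,
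$$E_t+B_t\ge2\|m_t\|\Big(1-\Big\|\frac{x_t+v_t}2\Big\|_q\Big)\ge\frac2q\|m_t\|\Big(\frac{e_t}2\Big)^q .$$
Let $\mu_t=\min(\|m_t\|/r,1)$. By (11) and Jensen's inequality, $\operatorname{avg}\mu_te_t\le C(\Delta/r)^{1/q}=Cs$. Since $|\mu_{t+1}-\mu_t|\le\kappa\|z_t\|/r$ and $\kappa\le\Delta/\tau\le s^2$, it follows that
$$\operatorname{avg}\mu_{t+1}e_t\le Cs+6\kappa/s\le Cs. \tag{13}$$
We will also use $1/T\le\eta\Delta\le\eta s=\kappa r$.

**Step 4: A Potential for Small Momentum.** Let $Q(m)=\frac12\|m\|^2$ for $\|m\|\le2r$, and $Q(m)=2r\|m\|-2r^2$ otherwise. This function is convex and differentiable, and $\|\nabla Q(m_t)\|_q\le2r\mu_t$. Write $Q_t=Q(m_t)$ and
$$D_t=Q_{t+1}-Q_t-\langle\nabla Q(m_t),m_{t+1}-m_t\rangle\ge0 .$$
By (12), $m_{t+1}-m_t=\beta_2(m_t-m_{t-1})-\kappa(g_t-g_{t-1})$ for $t\ge1$. Convexity then gives
$$D_t\le(Q_{t+1}-Q_t)-\beta_2(Q_t-Q_{t-1})+2r\kappa\eta\,\mu_te_{t-1}.$$
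Summed over $1\le t\le T$, the terms in $Q$ equal
$$(Q_{T+1}-Q_T)-(Q_1-Q_0)+\kappa(Q_T-Q_0)\le10r\kappa .$$
Also $D_0\le8r\kappa$. With (13) we obtain
$$\operatorname{avg}D_t\le18r\kappa/T+Cr\kappa\eta s\le C\kappa^2r^2. \tag{14}$$

If $\|m_t\|<r$, then
$$D_t\ge\tfrac{p-1}2\,\kappa\|z_t\|\min(\kappa\|z_t\|,r). \tag{15}$$
For steps of length $\kappa\|z_t\|\le r$, this is the strong convexity in Fact 2.1. It extends to longer steps because the Bregman divergence is convex along the ray from $m_t$ and vanishes at $m_t$.

**Step 5: A Potential for Large Momentum.** Let $\Psi_t=\mu_t\|z_t\|$. The weight $\mu_t$ can increase only when $\|m_t\|<r$, and then by at most $\min(\kappa\|z_t\|,r)/r$. So (12) and (15) give
$$\Psi_{t+1}\le\beta_2\Psi_t+\frac{CD_t}{\kappa r}+\eta\,\mu_{t+1}e_t .$$
Averaging and using (13) and (14), we get $\kappa\operatorname{avg}\Psi_t\le2/T+C\kappa r$. Hence $\operatorname{avg}\Psi_t\le Cr$.

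Finally,
$$\|z_t\|\le r+\Psi_t+\frac{CD_t}{\kappa^2r}.$$
This is clear if $\|m_t\|\ge r$ or $\|z_t\|\le r$, and otherwise it follows from (15). Averaging gives $\operatorname{avg}\|z_t\|\le Cr$. ∎

### B.4 Discrete Time: The Lower Bound in Theorem 4.2

For $p=1$, start on the periodic orbit of Theorem 4.1.

Now let $p>1$. We work in dimension $d_1+3$, with one normal coordinate, a two-dimensional oscillator $o$, and a counter $w\in\mathbb R^{d_1}$. We prescribe the run, recover the gradients from (3), and verify (4).

For a smooth function $F$ of real $t$, write $F\prec\Lambda_t$ if $|F^{(j)}(t)|\le C\kappa^j\Lambda_t$ for $j=0,1,2$. Write $\hat F_t=F_t+(F_{t+1}-F_t)/\eta$, so that $F_{t+1}=(1-\eta)F_t+\eta\hat F_t$.

**Step 1: The Oscillator and the Counter.** Let $N=\lceil1/\kappa\rceil$ and $\omega=2\pi/N$. Let $A\ge2$ be a constant, fixed at the end of this step. Until then, constants are independent of $A$. Let $M$ be the least multiple of $2N$ that is at least $A/(\eta\Delta)$, and put
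$$\ell=\sqrt{N/M},\qquad \nu=\ell/\tau .$$
Then $M\asymp A/(\eta\Delta)$, $\ell^2\asymp\tau\Delta/A$ and $\nu^2\asymp s^{q+1}/A$.

Fix a smooth $1$-periodic function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[\frac58,\frac78]$. With $c_0=1/(12(d_1+2))$, define
$$s_t=s+\chi(t/M),\qquad o_t=c_0s_t\Big(2+\frac\tau{10}\cos\omega t,\ 2+\frac\tau{10}\sin\omega t\Big).$$
We have $|\dot s_t|\le C/M\le C\eta s/A$ and $\tau\omega\le2\pi\eta$. Differentiating gives $|o^{(j)}|\le C\eta s_t\kappa^{j-1}$ for $1\le j\le3$.

Take $W_0$ from Fact 2.3 with $W_0(0)=0$. Let $W$ be its mollification at scale $c'N/M$, for a small absolute constant $c'$. Then $|W|\le1/\sqrt2$ and $|W-W_0|\le\sqrt{c'}\,\ell$. Define $w_t=c_0\big((2,\dots,2)+W(t/M)\big)$. The Hölder bounds on $W_0$ give $|w^{(j)}|\le C\ell\kappa^j$ for $1\le j\le3$. In particular, $\hat w-w\prec\nu$. They also give
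$$|w_{t'}-w_t|\asymp\sqrt{|t'-t|/M}\qquad\text{for }N/2\le|t'-t|\le M/2. \tag{16}$$

Now fix $A=A(p)$ so large that:

- **(a)** the coordinates of $o_t$ and $\hat o_t$ lie in $[c_0s_t,3c_0s_t]$, and those of $w_t$ and $\hat w_t$ lie in $[c_0,3c_0]$;
- **(b)** $|\frac d{dt}\log s_t^q|\le\eta/2$;
- **(c)** $|o_{t+j}-o_t|\ge c\eta s_t|j|$ for $|j|\le N/2$.

For (a), each coordinate of $\hat o_t-o_t$ is at most $c_0s_t(0.63+C/A)$ in modulus, and $\nu\le C/\sqrt A$. For (c), the chord of the circle has length at least $c\eta s_t|j|$, while the change in $s_t$ contributes at most $C\eta s|j|/A$.

**Step 2: The Iterates.** Put $y=(o,w)$. By (a), $\|y_t\|_q,\|\hat y_t\|_q\le\frac12$. In this region the function $\Phi(y)=(1-\|y\|_q^q)^{1/q}$ is concave, is at least $\frac12$, and has a Lipschitz gradient.

Define the unit vectors $v_t=(\Phi(\hat y_t),\hat y_t)$, and let $x_t$ be the $M$-periodic solution of $x_{t+1}=(1-\eta)x_t+\eta v_t$. It is feasible, and its first coordinate satisfies $x_t^0\ge\frac12$. It has the form $x_t=(\Phi(y_t)-\zeta_t,\ y_t)$, where
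$$\zeta_{t+1}=(1-\eta)\zeta_t+\big[\Phi(y_{t+1})-(1-\eta)\Phi(y_t)-\eta\Phi(\hat y_t)\big].$$

Parametrize the segment from $y_t$ to $\hat y_t$ by $[0,1]$. Along it, the first derivative of $\|y\|_q^q$ is $O(s_t^q+\nu)$ and the second is $O(s_t^q+\nu^2)$. Since $\nu^2\le Cs^q$, the second derivative of $\Phi$ is $O(s_t^q)$. So the bracket lies in $[0,C\eta s_t^q]$. Summing the recursion with (b), and using $\nu\le Cs$, we get
$$0\le\zeta_t\le Cs_t^q,\qquad |\zeta_{t+1}-\zeta_t|\le C\eta s_t^q,\qquad |x_{t+1}-x_t|\le C\eta s_t. \tag{17}$$

**Step 3: The Momentum.** Put
$$a_t=\Delta/s_t^q\le r,\qquad h_t=1+\tfrac14\cos\omega t,\qquad b_t=a_th_t .$$
For $\kappa\le\vartheta\le1$,
$$b_t+\frac\vartheta\kappa(b_{t+1}-b_t)=a_t\Big[h_t+\frac\vartheta\kappa(h_{t+1}-h_t)\Big]+\frac\vartheta\kappa h_{t+1}(a_{t+1}-a_t). \tag{18}$$
The bracket is $1$ plus a sinusoid of frequency $\omega$ and amplitude
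$$\tfrac14\sqrt{1+\vartheta(\vartheta-\kappa)\varpi^2},\qquad \varpi=2\sin(\omega/2)/\kappa\in[5.6,\,6.3].$$
By (5), this amplitude is at most $0.83$ for $\vartheta=\theta$, and at least $1.35$ for $\vartheta=1$.

Let $\rho_t$ be the expression (18) with $\vartheta=\theta$. By (b), $|a_{t+1}-a_t|\le\eta a_t$, so $\rho_t\ge(0.17-\frac58\tau)a_t>0$. Define, with coordinatewise powers,
$$\mathbf n(y)=(1,-\nabla\Phi(y))=\big(1,\ \Phi(y)^{1-q}y^{q-1}\big),\qquad u_t=\rho_t\,\mathbf n(\hat y_t).$$
Then $u_t$ is a positive multiple of $v_t^{q-1}$, so $\partial\phi(u_t)=\{v_t\}$.

Let $(m_t,g_t)$ be the periodic solution of (3) with this input. All equations of (1) now hold, provided some loss has the gradients $g_t$. The first coordinate of $m_t$ is $b_t$, so $-g_t^0$ is the expression (18) with $\vartheta=1$.

**Step 4: The Gradients.** With $\pi_k=\sigma(1-\sigma)^{k-1}$, we have $g=-\mathcal Au$, where
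$$(\mathcal AF)_t=\sum_{k\ge1}\pi_k\Big[F_{t-k}+\frac{F_{t-k+1}-F_{t-k}}\kappa\Big].$$
Because $\sigma\ge2\kappa$ and $\eta\le\kappa/10$,
$$\sum_{k\ge1}\pi_k(1+\kappa k)e^{\eta k}\le C. \tag{19}$$
By (a) and the chain rule, $\hat o^{\,q-1}\prec s_t^{q-1}$, $\|\hat o\|_q^q\prec s_t^q$ and $u\prec a_t$. Therefore (b) and (19) give
$$|m_t|+|g_t|\le Ca_t,\qquad |g_{t+1}-g_t|\le C\kappa a_t\le C\eta s_t. \tag{20}$$

Next we show that $g_t$ is nearly normal to the sphere. Write
$$g_t=g_t^0\,\mathbf n(y_t)+(0,\xi_t^o,\xi_t^w).$$
The last term is the value at $t$ of $-\mathcal A$ applied to $t'\mapsto\rho_{t'}\big(\mathbf n(\hat y_{t'})-\mathbf n(y_t)\big)$. For $t-k\le t'\le t$, consider the two blocks of $\mathbf n(\hat y_{t'})-\mathbf n(y_t)$.

- The $o$-block, and its derivative divided by $\kappa$, are at most $Ce^{\eta k/2}s_t^{q-1}$.
- The $w$-block of $\mathbf n$ is a smooth function of $w$ and $\|o\|_q^q$. So this block of the difference is at most $C(s_t^q+\nu)$ at $t'=t$, and its derivative is at most $C\kappa e^{\eta k/2}(s_t^q+\nu)$.

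Combine these with $\rho\prec a_t$, (b) and (19). Since $\Delta/s=\tau s^q\le C\ell$, we obtain
$$|\xi_t^o|\le C\Delta/s_t\le C\ell,\qquad |\xi_t^w|\le C(\Delta+r\nu)\le C\ell. \tag{21}$$
Also $\langle\mathbf n(y_t),x_{t'}-x_t\rangle=\zeta_t-\zeta_{t'}+O(|y_{t'}-y_t|^2)$. Hence for all integers $t,t'$,
$$|\langle g_t,x_{t'}-x_t\rangle|\le C\Big(a_t|\zeta_{t'}-\zeta_t|+|y_{t'}-y_t|^2+\frac\Delta{s_t}|o_{t'}-o_t|+\ell|w_{t'}-w_t|\Big). \tag{22}$$
For $t'=t+1$, the right side is at most $C(\eta\Delta+\eta^2+\kappa\ell^2)\le C\eta\Delta$.

**Step 5: The Loss Values.** Define $f_t$ for all integers $t$ by $f_0=0$ and
$$f_{t+1}-f_t=\langle g_t,x_{t+1}-x_t\rangle+K\eta^2s_t^2. \tag{23}$$
The constant $K$ depends on the regime.

- If $\Delta>\eta$, take $K=0$. Here $T=1/(\eta\Delta)\le M/2$, and we interpolate only the indices $0,\dots,T$.
- If $\Delta=\eta$, choose $K$ so that $f_t$ is $M$-periodic, and interpolate the whole cycle. Since $\sum_{0\le t<M}s_t^2\ge M/5$, we have $|K|\le C$. In this case the fast part of the cycle regains, through discretization error, what the slow part loses.

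In both cases $|f_{t+1}-f_t|\le C\eta\Delta\le C/M$, and it suffices to verify (4) for $|t'-t|\le M/2$.

**Step 6: Interpolation.** Write $t'-t=kN+j$ with $|j|\le N/2$ and $|k|N\le M/2$. Put
$$t''=t+j,\qquad R=|x_{t'}-x_t|,\qquad R_1=\eta s_t|j|,\qquad R_2=\sqrt{|k|N/M}\le1 .$$

*Separation.* By (16), $R_2\le CR$. The times $t'$ and $t''$ have the same phase, so $|o_{t'}-o_{t''}|\le CR_2^2$. Then (c) gives $cR_1\le R+CR_2^2$. Hence $R_1+R_2\le CR$.

*The pair $(t,t'')$.* By (b), $s_t$ changes by a bounded factor over $N$ steps. Summing (17), (20) and (23) gives
$$|x_{t''}-x_t|+|g_{t''}-g_t|\le CR_1,\qquad |f_{t''}-f_t-\langle g_t,x_{t''}-x_t\rangle|\le CR_1^2 .$$

*The pair $(t'',t')$.* We may assume $k\ne0$, so that $\ell\le R_2$. By (16), $|y_{t'}-y_{t''}|\le CR_2$.

The bracket in (18) is bounded and $N$-periodic, and $|\dot a_t|\le C\Delta/(Ms^{q+1})\le C/M$. Therefore $|g_{t'}^0-g_{t''}^0|\le CR_2^2$. Together with (21), this gives $|g_{t'}-g_{t''}|\le CR_2$.

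We claim that $a_{t''}|\zeta_{t'}-\zeta_{t''}|\le CR_2^2$. Note that $R_2^2\asymp\eta\Delta|k|N$. If $\eta|k|N\le1$, the claim follows from (b) and the increment bound in (17). Otherwise $\Delta\le CR_2^2$. Since $s_{t'}\le s_{t''}+CR_2^2$, (17) then gives
$$a_{t''}(\zeta_{t'}+\zeta_{t''})\le C(\Delta+R_2^{2q})\le CR_2^2 .$$
This proves the claim. Now (22) and Step 5 yield
$$|f_{t'}-f_{t''}|+|\langle g_{t''},x_{t'}-x_{t''}\rangle|\le CR_2^2 .$$

*Combining the pairs.* The gradient bounds add. The Taylor remainder for $(t,t')$ is the sum of the two remainders above and $\langle g_{t''}-g_t,x_{t'}-x_{t''}\rangle$. This last term is at most $CR_1(R+R_1)$ in modulus. So (4) holds with $L\le C$.

By Fact 2.2, there is a loss with $C$-Lipschitz gradient on which Lion-$\ell_p$ follows the prescribed run. By (20), both $m_0$ and the gradient on the unit ball are bounded by $C$.

**Step 7: The Gap.** When $t\bmod M\in[0,M/2)$, we have $a_t=a_{t+1}=r$. Then $-g_t^0/r$ is $1$ plus a sinusoid of amplitude at least $1.35$. In each block of $N$ such steps, at least $\lfloor N/6\rfloor\ge N/12$ phases lie within $\pi/6$ of the trough. At these steps $g_t^0\ge r/6$. Testing the gap with the feasible point $(0,y_t)$ gives
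$$G(x_t)\ge g_t^0x_t^0\ge r/12 .$$

We have $T\ge1/(\kappa\tau^2)\ge2N$, and at least half of the complete blocks in $[0,T)$ are of this kind. So the average gap is at least $cr$. Dividing $f$ and $m_0$ by a constant depending only on $p$ makes the loss $p$-admissible and gives $\|m_0\|_p\le1$, without changing the iterates. Hence $\mathcal G_p\ge c_pr$. ∎
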